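# Spectral Alignment Is Necessary and Sufficient for Optimal Early Stopping of Untrained Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Untrained convolutional networks can solve ill-posed problems without training data, provided that gradient descent is stopped early. For wide two-layer generators, the discrepancy principle is known to be order optimal when the forward operator $A$ and the tangent kernel of the network share an eigenbasis. We determine exactly how much of this alignment is needed. For polynomially decaying spectra, the optimal rate is attained under some Hölder source condition if and only if some positive power of $A^*A$, however small, is equivalent to the matching power of the kernel. The condition remains necessary when the stopping index is chosen with knowledge of the exact solution. In fact, the discrepancy principle is order optimal whenever any stopping rule is. A second criterion covers arbitrary spectra. Without alignment the principle can fail completely. In limited-angle tomography of a disc, its worst-case error blows up almost like the reciprocal of the noise level. For noncompact ill-posed operators such as motion blur, it converges only on a meagre set of solutions, for a class of networks of arbitrary depth and width.

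## 1. Introduction

This paper is concerned with linear ill-posed equations
$$Ax=y. \tag{1.1}$$
Here $X=L^2(\Omega)$ for a nonempty open subset $\Omega$ of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $Y$ is a real Hilbert space, and $A:X\to Y$ is injective with $\|A\|\le1$. The solution $x^\dagger$ is to be recovered from data $y^\epsilon$ with $\|y^\epsilon-y\|\le\epsilon$. We work with functions rather than pixel vectors because we want estimates that do not depend on the resolution.

The deep image prior [26] writes the unknown as the output $G(C)$ of a convolutional network and fits the weights $C$ to the single measurement $y^\epsilon$. It is widely used in imaging; see the survey [1]. Its only sources of regularization are the architecture and the stopping index.

We study the two-layer generator of Heckel and Soltanolkotabi [9]. Fix a real filter $u\in L^2(\mathbb T^d)$ with $\|u\|=1$ and no vanishing Fourier coefficient, and set $Uc=(u*c)|_\Omega$. For an even width $k$, let
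$$G(C)=\sum_{l=1}^k v_l\,\mathrm{ReLU}(Uc_l),\qquad \mathcal J(C)h=\sum_{l=1}^k v_l\,1_{\{Uc_l>0\}}Uh_l, \tag{1.2}$$
where half of the $v_l$ equal $k^{-1/2}$ and the others equal $-k^{-1/2}$. The channels of $C_0$ are independent Gaussian white noises of intensity $\omega^2$. Gradient descent reads
$$C_{\tau+1}=C_\tau-\mathcal J(C_\tau)^*A^*\big(AG(C_\tau)-y^\epsilon\big),$$
with increments in $L^2(\mathbb T^d)^k$. For a fixed $L>1$, the discrepancy principle stops at
$$\tau_{\rm dp}=\min\{\tau\ge0:\ \|AG(C_\tau)-y^\epsilon\|\le L\epsilon\}. \tag{1.3}$$

Jahn and Jin [14] proved that (1.3) is order optimal for sufficiently wide networks. They assume that $A^*A$ and the tangent kernel $\Sigma=\mathbb E[\mathcal J(C_0)\mathcal J(C_0)^*]$ have a common eigenbasis, along which both spectra decay polynomially. This essentially confines the theory to periodic deconvolution. They ask whether the alignment can be relaxed, and they leave open whether the method converges without a source condition. Their experiments show that some alignment matters: after a random rotation of $A$, even the best iterate can have a relative error close to one.

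We answer the alignment question by a necessary and sufficient condition, which also yields convergence for every $x^\dagger$ (Theorems 2.1 and 2.2). We then show that the discrepancy principle fails for two standard imaging problems that are not aligned (Theorems 2.3 and 2.4).

Wide networks follow a linear iteration [6, 13], here the Landweber iteration preconditioned by $\Sigma$. The closest theory is therefore regularization in Hilbert scales, which goes back to Natterer [17]; see also [7, 8, 10, 11, 20]. That theory takes a *link condition* between the operator and the scale as a hypothesis. Its companion converse results, such as [12], infer smoothness of $x^\dagger$ from a rate. We infer the link condition itself from the rate, and we are not aware of an earlier result of this kind. For the unpreconditioned iteration, the discrepancy principle is known to be quasi-optimal [21], by spectral calculus that is unavailable when $\Sigma$ and $A^*A$ do not commute. Conditions pairing an approximation estimate with a stability estimate are classical for projection methods [27], as is divergence in their absence [22]. Recent work on networks gives recovery guarantees [3] and discrepancy principles for regression [18] and for growing architectures [29]. It does not characterize the admissible forward operators.

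Section 2 states the results. Section 3 develops the tools, Section 4 proves the two characterizations, and Section 5 proves the two divergence results. Three auxiliary lemmas are in the appendix.

## 2. Main results and discussions

The operator $\Sigma$ has the integral kernel $\Gamma(w-w')$, where
$$\Gamma=\tfrac14\varrho+\tfrac1{2\pi}\varrho\arcsin\varrho \tag{2.1}$$
and $\varrho$ is the autocorrelation of $u$; cf. [9]. Its trace is at most $\frac12$. The Taylor coefficients of $\arcsin$ are nonnegative, so $\Sigma\ge\frac14UU^*$ and $\Sigma$ is injective.

We write $\mathcal R(\cdot)$ for the range of an operator, and $\lesssim$, $\asymp$ for estimates up to constants. The Hölder source sets are
$$\mathcal X_{\nu,\rho}=\{(A^*A)^{\nu/2}v:\ \|v\|\le\rho\}.$$
The *wide limit* is $\omega\to0$, $k\omega^2\to\infty$, with the data fixed. This is the regime of [14]. An event holds *with high probability* if its probability tends to one in this limit.

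For $\nu>0$ we consider two properties.

- **$(\mathrm O_\nu)$: the best iterate is order optimal.** There is a constant $K$ such that, for all $\rho,\epsilon>0$, $x^\dagger\in\mathcal X_{\nu,\rho}$ and $\|y^\epsilon-Ax^\dagger\|\le\epsilon$, there is a finite $T$ for which, with high probability,
$$\min_{\tau\le T}\|G(C_\tau)-x^\dagger\|\le K\epsilon^{\frac\nu{1+\nu}}\rho^{\frac1{1+\nu}}.$$
- **$(\mathrm D_\nu)$: the discrepancy principle is order optimal.** With the same quantifiers, with high probability $\tau_{\rm dp}\le T$ and the bound holds for $\tau=\tau_{\rm dp}$.

The index in $(\mathrm O_\nu)$ may depend on both $x^\dagger$ and the noise. If $(\mathrm O_\nu)$ fails, then no stopping rule is order optimal in the wide limit.

We call the method *convergent* if for every $x^\dagger\in X$ and $\delta>0$ the following holds. For all sufficiently small $\epsilon$ and all data with $\|y^\epsilon-Ax^\dagger\|\le\epsilon$, we have $\|G(C_{\tau_{\rm dp}})-x^\dagger\|\le\delta$ with high probability.

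**Theorem 2.1.** *Let $A$ be compact, and let the nonincreasing eigenvalues of $A^*A$ and $\Sigma$ satisfy $\alpha_j^2\asymp j^{-q}$ and $\sigma_j^2\asymp j^{-p}$ with $p,q>0$. Let $\Pi^A_m$ and $\Pi^\Sigma_m$ be the orthogonal projections onto the spans of their first $m$ eigenvectors. The following are equivalent.*

1. *$(\mathrm O_\nu)$ holds for some $\nu>0$.*
2. *$(\mathrm D_\nu)$ holds for some $\nu>0$.*
3. *For some $\kappa>0$,*
$$\|(A^*A)^{\kappa/q}x\|\asymp\|\Sigma^{\kappa/p}x\|\qquad\text{for all }x\in X. \tag{2.2}$$
4. *For some $\kappa>0$,*
$$\|(I-\Pi_m^\Sigma)\Pi_j^A\|+\|(I-\Pi_m^A)\Pi_j^\Sigma\|\lesssim (j/m)^\kappa\qquad\text{for all }j\le m. \tag{2.3}$$

*Moreover, $(\mathrm O_\nu)$ and $(\mathrm D_\nu)$ are equivalent for each single $\nu>0$. Condition (2.2) implies $(\mathrm D_\nu)$ for all $0<\nu\le2\kappa/q$, and it implies that the method is convergent.*

The assumption of [14] gives (2.2) for every $\kappa$, and Natterer's link condition is the case $\kappa=q/2$. The theorem shows that an arbitrarily small exponent suffices and that nothing weaker does.

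Small exponents occur naturally. Let $\Omega$ be a disc, $u$ smooth, and $A$ the inverse Dirichlet Laplacian. By Lemma A.3, $p=3/2$ and $q=2$, and (2.2) says that the domain of $(-\Delta)^\kappa$ is $H^{2\kappa}(\Omega)$ when $\kappa\le3/4$. Thus it holds exactly for $\kappa<1/4$, whereas Natterer's condition requires $\kappa=1$.

The condition is also fragile. It forces the leading eigenvector of $A^*A$ into the proper subspace $\bigcup_{r>0}\mathcal R(\Sigma^r)$. Hence composing $A$ with a suitable rotation in one plane, by an arbitrarily small angle, destroys order optimality for all $\nu$ and all stopping rules. For the random rotation of $\mathbb R^n$ tested in [14], one has $\mathbb E\|(I-\Pi^\Sigma_m)\Pi^A_1\|^2=1-m/n$, so the decay in (2.3) is absent.

For the discrepancy principle, the assumptions on the spectra can be dropped. Call $f:(0,\infty)\to(0,\infty)$ *quasi-concave* if $f(\lambda)$ is nondecreasing and $f(\lambda)/\lambda$ is nonincreasing. We set $f(0)=0$.

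**Theorem 2.2.** *For any injective $A$, property $(\mathrm D_\nu)$ holds for some $\nu>0$ if and only if there are $\gamma>1$ and a quasi-concave $f$ such that*
$$\|(AA^*)^{\gamma/2}z\|\asymp\|f(A\Sigma A^*)^\gamma z\|\qquad\text{for all }z\in Y. \tag{2.4}$$
*In that case $(\mathrm D_\nu)$ holds for $0<\nu\le\gamma-1$, and the method is convergent.*

Suppose that $\alpha_j$ and $\sigma_j$ are both nonincreasing along a common eigenbasis. Linear interpolation of the values $f(\alpha_j^2\sigma_j^2)=\alpha_j$ then gives (2.4) for every $\gamma$. This confirms the expectation in [14] that polynomial decay is inessential, provided the two orderings agree.

Without alignment, more than the optimal rate can be lost.

**Theorem 2.3.** *Let $d=2$, $u\in C^\infty$, and $\Omega=\{|w|<r_0\}$ with $r_0<\frac12$. Let $A$ be the Radon transform restricted to an open interval of angles of length less than $\pi$, scaled so that $\|A\|\le1$. Let $x^\dagger$ be the indicator of $\{|w|<r\}$, where $0<r<r_0$. For every $\beta<1$ there are $\epsilon_i\to0$ and data with $\|y^{\epsilon_i}-y\|\le\epsilon_i$ such that, with high probability,*
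$$\|G(C_{\tau_{\rm dp}})-x^\dagger\|\ge\epsilon_i^{-\beta}.$$
*Conversely, for all $\epsilon\le1$ and all data with $\|y^\epsilon-y\|\le\epsilon$, the error is $\lesssim\epsilon^{-1}$ with high probability.*

The last result needs no linearization. A *compact training path* is a sequence of maps $x_\tau:Y\to X$, $\tau\ge0$, each sending weakly convergent sequences to norm convergent ones. For such a path, let $e(\epsilon,x^\dagger)$ be the supremum, over $\|y^\epsilon-Ax^\dagger\|\le\epsilon$, of the error at the index chosen by the discrepancy principle. The error counts as infinite if the principle never stops.

**Theorem 2.4.** *Let $A$ be noncompact with nonclosed range. For every compact training path, the set of $x^\dagger\in X$ with $\lim_{\epsilon\to0}e(\epsilon,x^\dagger)=0$ is meagre.*

These are the problems of type I in Nashed's classification [16]. An example on $\mathbb T^2$ is horizontal motion blur of irrational length $b$, whose symbol has modulus $|\sin(\pi b\eta_1)/(\pi b\eta_1)|$. Remark 5.1 shows that gradient descent produces compact training paths for convolutional networks of any depth and width with $C^1$ activations. It does so also for (1.2) with an analytic filter, for all $k$ and $\omega$. Neither hypothesis on $A$ can be removed. For compact $A$ the Landweber iteration is a convergent compact path, and for closed range so is (3.1) below.

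The proof of Theorem 2.1 has four parts.

- We reduce the network to a linear iteration.
- We construct solutions and noise for which no index can cancel the bias against the propagated noise. This gives a Jackson inequality and a weak Bernstein inequality.
- We show that these two inequalities improve themselves to an equality of operator ranges, from which (2.2) follows.
- For the converse, a reiteration argument turns (2.2) into the same equality of ranges.

## 3. Preliminary estimates

Ranges of injective operators carry the norm $\|Tx\|_{\mathcal R(T)}=\|x\|$. We use four published facts about bounded operators on Hilbert spaces and real interpolation.

- **(F1)** [5] $\mathcal R(S)\subset\mathcal R(T)$ if and only if $\|S^*z\|\lesssim\|T^*z\|$, if and only if $S=TQ$ with $Q$ bounded. In particular, $\mathcal R(T)=\mathcal R((TT^*)^{1/2})$.
- **(F2)** [15] For positive injective $T$, $0\le a<b$ and $0<\theta<1$, we have $(\mathcal R(T^a),\mathcal R(T^b))_{\theta,2}=\mathcal R(T^{(1-\theta)a+\theta b})$. Hence an equality $\mathcal R(S^r)=\mathcal R(T^r)$ persists when $r$ is decreased.
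- **(F3)** [4] For positive $S,T$ and $0\le r\le1$, we have $\|S^rT^r\|\le\|ST\|^r$.
- **(F4)** [28] Let $Z_1\supset Z_2\supset Z_3\supset Z_4$ be continuously embedded Banach spaces with $Z_2=(Z_1,Z_3)_{\alpha,2}$ and $Z_3=(Z_2,Z_4)_{\beta,2}$, where $0<\alpha,\beta<1$. Then $Z_2=(Z_1,Z_4)_{\theta,2}$ with $\theta=\alpha\beta/(1-\alpha+\alpha\beta)$.

### 3.1. Reduction to a linear iteration

Define
$$x_0=0,\qquad x_{\tau+1}=x_\tau-\Sigma A^*(Ax_\tau-y^\epsilon). \tag{3.1}$$
The next lemma is the usual argument on activation patterns [6, 9], written in function space.

**Lemma 3.1.** *For fixed $y^\epsilon$ and $T$, we have $\max_{\tau\le T}\|G(C_\tau)-x_\tau\|\to0$ in probability in the wide limit.*

*Proof.* Since $\|Uc\|_\infty\le\|c\|$, the map $G$ is 1-Lipschitz and $\mathcal J_\tau:=\mathcal J(C_\tau)$ has norm at most one. So the residual norm at most doubles in each step. The signs of the $v_l$ cancel the mean of $G(C_0)$, whence $\mathbb E\|G(C_0)\|^2\le\omega^2$.

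On the event $\|G(C_0)\|\le1$, all residual norms up to time $T$ are at most $b=2^T(1+\|y^\epsilon\|)$. Each step then changes each $Uc_l$ by at most $bk^{-1/2}$ in the supremum norm.

Let $h(w)$ be the fraction of channels with $|Uc_{0,l}(w)|\le Tbk^{-1/2}$. The other channels keep their sign at $w$ until time $T$. Therefore, for $\tau<T$,
$$|G(C_{\tau+1})-G(C_\tau)-\mathcal J_0(C_{\tau+1}-C_\tau)|\le bh,\qquad \|\mathcal J_\tau-\mathcal J_0\|_{\rm HS}^2\le\|h\|_{L^1}.$$
Here $0\le h\le1$ and $\mathbb E\|h\|_{L^1}\le Tb/(\omega\sqrt k)\to0$. Independence of the channels gives $\mathbb E\|\mathcal J_0\mathcal J_0^*-\Sigma\|^2_{\rm HS}\le1/k$. Thus $G(C_\tau)$ satisfies (3.1) up to errors that vanish in probability, and induction on $\tau$ proves the claim. ∎

Set $M=A\Sigma A^*$ and $N=I-M$, so that $\frac12I\le N\le I$. For real $t>0$, define
$$g_t(\lambda)=\frac{1-(1-\lambda)^t}{\lambda},\qquad R_t=\Sigma A^*g_t(M),\qquad \Phi(t)=\|R_t\|.$$
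Then $x_\tau=R_\tau y^\epsilon$ and $AR_t=I-N^t$. With $\xi=y^\epsilon-y$ and $r_\tau=\|Ax_\tau-y^\epsilon\|$, we have
$$A(x_\tau-x^\dagger)=(I-N^\tau)\xi-N^\tau y,\qquad \big|\,r_\tau-\|N^\tau y\|\,\big|\le\epsilon. \tag{3.2}$$
Since $N^\tau y\to0$, the discrepancy principle for (3.1) always stops.

Lemma 3.1 transfers results between the network and (3.1) in both directions.

*Upper bounds.* Fix $1<L_1<L<L_2$ and choose $T$ with $r_T\le L_1\epsilon$. With high probability, the index $\tau=\tau_{\rm dp}$ of the network satisfies $\tau\le T$ and
$$r_\tau\le L_2\epsilon,\qquad\text{and either }\tau=0\text{ or }r_{\tau-1}\ge L_1\epsilon. \tag{3.3}$$
It therefore suffices to bound $\|x_\tau-x^\dagger\|$ for all $\tau$ with (3.3).

*Lower bounds.* Property $(\mathrm O_\nu)$ passes directly to (3.1). For the discrepancy principle, increase $\epsilon$ by an arbitrarily small amount. The stopping index of (3.1) does not change, and the inequalities defining it become strict. The network then stops at that index with high probability. So $(\mathrm D_\nu)$ passes to (3.1), and lower bounds for (3.1) pass to the network.

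Finally, write $A=V(A^*A)^{1/2}$ with an isometry $V$. The iterates depend only on $V^*y^\epsilon$. Our upper bounds use $r_\tau$ only through the inequality in (3.2), and our lower bounds use only data in $\mathcal R(V)$. **Until the end of Section 4 we therefore assume that $Y=X$ and $A=(A^*A)^{1/2}$.** Then $M$ is injective.

### 3.2. Self-improvement of Jackson and Bernstein inequalities

Let $F$ be a bounded positive injective operator on $X$. Consider the following inequalities, for all $s>0$ and $z\in X$:
$$\|1_{(0,s]}(F)A^{1+\nu}\|\le Ks^{1+\nu}, \tag{3.4}$$
$$\|1_{(s,\infty)}(F)z\|\le Ks^{-1}\|Az\|+\delta(s)\|z\|. \tag{3.5}$$
The Bernstein inequality (3.5) controls one scale at a time, only at exponent one, and with a defect $\delta$. The next result upgrades it to a norm equivalence beyond exponent one. The proof borrows the localization idea of Sjöstrand's proof of Wiener's lemma [23], and its last step is in the spirit of Šneĭberg [24].

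**Proposition 3.2.** *Let (3.4) and (3.5) hold with $\nu>0$. Assume one of the following.*

*(a) $\delta\equiv0$.*

*(b) $A$ is compact, $\delta(s)\to0$ as $s\to0$, and $\mathcal R(1_{(s,\infty)}(F))\subset\mathcal R(A)$ for all $s>0$.*

*Then $\mathcal R(A^\gamma)=\mathcal R(F^\gamma)$ for some $\gamma>1$.*

*Proof.* By (F1), the range inclusion in (b) also holds in case (a). For $j\in\mathbb Z$, let $P_j$ and $Q_j$ be the spectral projections of $F$ and $A$ for the interval $(2^{-j-1},2^{-j}]$. Replace $F$ by $\sum2^{-j}P_j$ and $A$ by $\sum2^{-j}Q_j$. This does not change the ranges of their powers. After enlarging $K$, the hypotheses give
$$\|P_jQ_i\|\le\min\{1,K2^{-(1+\nu)(j-i)}\},\qquad \|P_{\le j}z\|\le K2^j\|Az\|+\delta_j\|z\|,$$
where $P_{\le j}=\sum_{i\le j}P_i$ and $\delta_j=\delta(2^{-j-1})$.

**Step 1: A continuous family of operators.** The operator $D_n=\sum_iP_{i+n}Q_i$ has norm $\sup_i\|P_{i+n}Q_i\|$. Hence
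$$S_\gamma=\sum_{n\in\mathbb Z}2^{\gamma n}D_n$$
converges in norm for $0<\gamma<1+\nu$ and is norm continuous in $\gamma$. Comparing the blocks $P_j(\cdot)Q_i$ shows that $F^\gamma S_\gamma=A^\gamma$. Invertibility is an open condition, so it suffices to prove that $S=S_1$ is invertible.

Since $FS=A$, the operator $S$ is injective. Its range is dense, because $\mathcal R(P_j)\subset\mathcal R(A)$ implies $\mathcal R(P_j)\subset\mathcal R(S)$. It remains to bound $S$ from below.

**Step 2: A local estimate.** Fix $\ell\in\mathbb N$ and an integer $b$ with $2^b\ge4K$. Choose $a_0$ such that $2^{\ell+b}\delta_j\le K$ for all $j\ge a_0-b$. In case (a), take $a_0=-\infty$.

Let $a\ge a_0$, let $x$ lie in the range of $\sum_{a\le i<a+\ell}Q_i$, and put $z=A^{-1}x$. Then $\|z\|\le2^{a+\ell}\|x\|$, and so
$$\|P_{\le j}z\|\le2K2^j\|x\|\qquad\text{for }j\ge a-b.$$
Using $\|Ax\|\le2^{-a}\|x\|$ and $P_jAx=2^{-j}P_jSx$, we obtain
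$$\|x\|^2=\langle z,Ax\rangle\le\|P_{\le a-b}z\|\,\|Ax\|+\sum_{j>a-b}\|P_jz\|\,\|P_jAx\|\le\tfrac12\|x\|^2+2K\|x\|\sum_j\|P_jSx\|.$$
Consequently,
$$\|x\|\le4K\sum_j\|P_jSx\|. \tag{3.6}$$
The constant here does not depend on $\ell$.

**Step 3: Averaging over windows.** Now let $x\in X$ be arbitrary. Put $\chi=1_{\{0,\dots,\ell-1\}}$ and $x^a=\sum_i\chi(i-a)Q_ix$. Then $\sum_a\|x^a\|^2=\ell\|x\|^2$ and
$$P_jSx^a=\chi(j-a)P_jSx+\sum_i\big(\chi(i-a)-\chi(j-a)\big)P_jSQ_ix.$$
We have $\|P_jSQ_i\|\le s_{j-i}$, where $s_n=2^n\|D_n\|$ decays exponentially as $|n|\to\infty$. Therefore
$$\sum_j\|P_jSx^a\|\le\sum_j\chi(j-a)\|P_jSx\|+\sum_ih(i-a)\|Q_ix\|,$$
where $h(i)=\sum_ns_n|\chi(i)-\chi(i+n)|$. The $\ell^1$ norm of $h$ is at most $H=2\sum_n|n|s_n$, which is independent of $\ell$.

Apply (3.6) to $x^a$ for $a\ge a_0$, take the $\ell^2$ norm in $a$, and use Young's convolution inequality. Estimating the terms with $a<a_0$ trivially gives
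$$\sqrt\ell\,\|x\|\le4K\ell\|Sx\|+4KH\|x\|+\sqrt\ell\,\|Qx\|,\qquad Q=\sum_{i<a_0+\ell}Q_i.$$
Choose $\ell$ with $\sqrt\ell\ge8KH$. Then
$$\|x\|\le8K\sqrt\ell\,\|Sx\|+2\|Qx\|. \tag{3.7}$$

In case (a), $Q=0$ and we are done. In case (b), $Q$ has finite rank. If unit vectors $z_n$ satisfied $Sz_n\to0$, they would tend weakly to zero, since $S$ is injective. Then $Qz_n\to0$, contradicting (3.7). ∎

### 3.3. General error bounds

**Proposition 3.3.** *Let $f$ be quasi-concave, let $F=f(M)$, and suppose that $\mathcal R(F)=\mathcal R(A)$. Then the method is convergent. If (3.4) also holds, then $(\mathrm D_\nu)$ holds.*

*Proof.* Let $\tau$ satisfy (3.3). By (3.2) and $N\ge\frac12I$,
$$\|N^\tau y\|\le(L_2+1)\epsilon,\qquad\text{and}\qquad \|N^\tau y\|\ge\tfrac12(L_1-1)\epsilon\ \text{ if }\tau\ge1. \tag{3.8}$$
For $\tau\ge1$, quasi-concavity gives
$$\min\{1,\tau\lambda\}\le f(\lambda)/f(1/\tau)\le\max\{1,\tau\lambda\}. \tag{3.9}$$
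By (F1), $S=F^{-1}A$ is an isomorphism. Since $1-(1-\lambda)^\tau\le\min\{1,\tau\lambda\}$, applying $F^{-1}$ to (3.2) yields
$$\|x_\tau-x^\dagger\|\lesssim\frac{\epsilon}{f(1/\tau)}+\|F^{-1}N^\tau y\|. \tag{3.10}$$
The first term is absent if $\tau=0$.

*Convergence.* If $x^\dagger=0$, then (3.8) forces $\tau=0$. Otherwise it forces $\tau\to\infty$ as $\epsilon\to0$, uniformly in the noise. By (3.8) and (3.9), both terms in (3.10) are at most a constant times
$$\|e^{-\tau M}\max\{1,\tau M\}Sx^\dagger\|.$$
This tends to zero by dominated convergence.

*Rate.* Let $P_j$ be the dyadic spectral projections of $F$. For $x^\dagger\in\mathcal X_{\nu,\rho}$, inequality (3.4) gives $\|P_jy\|\lesssim\rho2^{-j(1+\nu)}$. Hence
$$\|F^{-1}N^\tau y\|\lesssim\sum_j2^j\min\{\epsilon,\rho2^{-j(1+\nu)}\}\lesssim\epsilon^{\frac\nu{1+\nu}}\rho^{\frac1{1+\nu}}.$$
For $\tau\ge1$, (3.9) gives $\tau\lambda\ge f(\lambda)/f(1/\tau)-1$. Together with (3.8), this implies
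$$\epsilon\lesssim\|N^\tau y\|\lesssim\rho\sum_j2^{-j(1+\nu)}\exp\Big(-\frac{2^{-j-1}}{f(1/\tau)}\Big)\lesssim\rho f(1/\tau)^{1+\nu}.$$
So the first term of (3.10) obeys the same bound as the second. ∎

In the following lower bound, $e(\epsilon,x^\dagger)$ is the worst-case error of the discrepancy principle for (3.1).

**Lemma 3.4.** *If $t>0$ and $\|N^ty\|>(L+1)\epsilon$, then $e(\epsilon',x^\dagger)\ge\frac14\epsilon\,\Phi(t)$ for some $\epsilon'\in[\frac{L-1}{2L}\epsilon,2\epsilon]$.*

*Proof.* Choose a unit vector $z$ with $\|R_t^*z\|\ge\frac12\Phi(t)$, and take $\xi=\epsilon R_t^*z/\|R_t^*z\|$. By (3.2), the stopping index $\tau$ for the data $y+\xi$ exceeds $t$. Thus $g_\tau/g_t\ge1$. Since $R_\tau^*=(g_\tau/g_t)(M)R_t^*$, we get
$$\|R_\tau\xi\|\ge\langle R_\tau^*z,\xi\rangle\ge\tfrac12\epsilon\,\Phi(t).$$

The sequence $\|N^jy\|$ is strictly decreasing. So $\tau$ is also the stopping index for the exact data $y$ and the noise bound $\epsilon''=\|N^\tau y\|/L$. As in (3.8), $\epsilon''$ lies in the stated interval. Finally,
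$$\|R_\tau\xi\|\le\|R_\tau(y+\xi)-x^\dagger\|+\|R_\tau y-x^\dagger\|\le e(\epsilon,x^\dagger)+e(\epsilon'',x^\dagger).\qquad∎$$

## 4. The proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Let $(\alpha_j,a_j)$ and $(\lambda_j,e_j)$ be orthonormal eigensystems of $A$ and $M$, in nonincreasing order. Let $E_m$ be the projection onto the span of $e_1,\dots,e_m$. Define $F$ by $Fe_j=\alpha_je_j$. We repeatedly use
$$\tfrac14\le(1-\lambda)^{1/\lambda}\le\tfrac12\qquad\text{for }0<\lambda\le\tfrac12.$$

In Steps 1–3 we assume $(\mathrm O_\nu)$ and write $\vartheta=\nu/(1+\nu)$. For every $x^\dagger\in\mathcal X_{\nu,1}$ and $\|\xi\|\le\epsilon$, there is then a *good index* $\tau$, meaning that $\|x_\tau-x^\dagger\|\le K\epsilon^\vartheta$.

**Step 1: The Jackson inequality.** Put $\Psi(t)=\|N^tA^{1+\nu}\|\le1$. Fix $m\ge1$ and $t\ge1/\lambda_{2m+1}$, and set
$$\epsilon=(5K\alpha_m)^{1+\nu}+4m^{-1/2}\Psi(t).$$
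Let $x^\dagger\in\mathcal X_{\nu,1}$. By Lemma A.1, applied to $N^ty$, there is a subspace $W$ of dimension at most $m$ with
$$\operatorname{dist}(N^\tau y,W)\le m^{-1/2}\Psi(t)\qquad\text{for all }\tau\ge t.$$
Choose a unit vector $\zeta\in\mathcal R(E_{2m+1})$ orthogonal to $W$ and to $a_1,\dots,a_m$. Then $\|A\zeta\|\le\alpha_m$. Take $\xi=\epsilon\zeta$ and pair (3.2) with $\zeta$. For every $\tau\ge t$,
$$\alpha_m\|x_\tau-x^\dagger\|\ge\tfrac12\epsilon-m^{-1/2}\Psi(t)\ge\tfrac14\epsilon>\alpha_mK\epsilon^\vartheta.$$
So the good index satisfies $\tau<t$.

For this index, apply $N^{t-\tau+t/\nu}$ to (3.2). Since $t+t/\nu=t/\vartheta$,
$$\|N^{t/\vartheta}y\|\le\epsilon+K\epsilon^\vartheta\|N^{t/\nu}A\|.$$
By (F3) with $r=1/(1+\nu)$, we have $\|N^{t/\nu}A\|\le\Psi(t/\vartheta)^{1-\vartheta}$. The number $\epsilon$ does not depend on $x^\dagger$, so taking the supremum over $x^\dagger$ gives
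$$\Psi(t/\vartheta)\le\epsilon+K\epsilon^\vartheta\Psi(t/\vartheta)^{1-\vartheta}.$$
This implies $\Psi(t/\vartheta)\lesssim\epsilon$, that is,
$$\Psi(t/\vartheta)\lesssim\alpha_m^{1+\nu}+m^{-1/2}\Psi(t)\qquad\text{for all }t\ge1/\lambda_{2m+1}.$$

Iterate this $J=\lceil q(1+\nu)\rceil$ times with $m$ fixed. Since $m^{-J/2}\lesssim\alpha_m^{1+\nu}$, we obtain $\Psi(c_0/\lambda_{2m+1})\lesssim\alpha_m^{1+\nu}$ with $c_0=\vartheta^{-J}$. Monotonicity of $\Psi$ and polynomial decay of $\alpha_m$ then give $\Psi(c_0/\lambda_m)\lesssim\alpha_m^{1+\nu}$ for all $m\ge1$.

On the range of $I-E_{m-1}$ we have $N^{c_0/\lambda_m}\ge4^{-c_0}$. Therefore $\|(I-E_{m-1})A^{1+\nu}\|\lesssim\alpha_m^{1+\nu}$, which is (3.4).

**Step 2: The Bernstein inequality.** Fix $m\ge1$ and $z\in X$ with $E_mz\ne0$. Let $W$ be the subspace that Lemma A.1 gives for $z$. By counting dimensions, we can choose
$$x^\dagger\in\operatorname{span}\{a_{m+1},\dots,a_{3m+1}\},\qquad\|x^\dagger\|=\alpha_{3m+1}^\nu,$$
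such that $y=Ax^\dagger$ is orthogonal to $W$ and to $e_1,\dots,e_m$. Then $x^\dagger\in\mathcal X_{\nu,1}$, $\|y\|\asymp\alpha_m^{1+\nu}$ and $\|Ay\|\le\alpha_m\|y\|$.

Take $\epsilon=c\,\alpha_m^{1+\nu}$ and $\xi=\epsilon E_mz/\|E_mz\|$, and let $\tau$ be a good index. Pairing (3.2) with $y/\|y\|$ gives
$$\frac{\langle N^\tau y,y\rangle}{\|y\|}\le\epsilon+K\epsilon^\vartheta\alpha_m=(c+Kc^\vartheta)\alpha_m^{1+\nu}<\tfrac14\|y\|,$$
provided $c>0$ is small enough, independently of $m$ and $z$. Since $E_my=0$, this forces $\tau>1/\lambda_m$.

Consequently $\langle z,(I-N^\tau)\xi\rangle\ge\frac12\epsilon\|E_mz\|$. Also $|\langle N^\tau z,y\rangle|\le m^{-1/2}\|z\|\|y\|$, because $y\perp W$. Pairing (3.2) with $z$ now yields
$$\tfrac12\epsilon\|E_mz\|\le K\epsilon^\vartheta\|Az\|+m^{-1/2}\|z\|\|y\|.$$
Dividing by $\epsilon$, we obtain
$$\|E_mz\|\lesssim\alpha_m^{-1}\|Az\|+m^{-1/2}\|z\|.$$
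This is (3.5) with $\delta(s)\to0$.

**Step 3: $(\mathrm O_\nu)$ implies (2.2) and $(\mathrm D_\nu)$.** Each $e_j=Me_j/\lambda_j$ lies in $\mathcal R(A)$. Proposition 3.2(b) and (F2) therefore give a $\gamma>1$ with
$$\mathcal R(A^r)=\mathcal R(F^r)\qquad\text{for }0\le r\le\gamma. \tag{4.1}$$
In particular, $S=F^{-1}A$ is an isomorphism. Since $S^*e_j=Ae_j/\alpha_j$, the operator $S\Sigma S^*$ is diagonal in the basis $(e_j)$, with entries $d_j=\lambda_j/\alpha_j^2$. By the min–max principle, the $j$th largest of these entries is $\asymp\sigma_j^2\asymp j^{-p}$.

We claim that $d_j\asymp j^{-p}$ without any rearrangement. Ky Fan's inequality for the singular values of $A\Sigma^{1/2}$ gives $\lambda_{2j-1}\le\alpha_j^2\sigma_j^2$, so $d_j\lesssim j^{-p}$. Among the $j$ largest entries, one has an index $i\ge j$. It satisfies $j^{-p}\lesssim d_i\lesssim i^{-p}$, so $i\lesssim j$. Hence $\lambda_j\ge\lambda_i=d_i\alpha_i^2\gtrsim j^{-p-q}$, which proves the claim.

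It follows that $\alpha_j\asymp f(\lambda_j)$ for the quasi-concave function
$$f(\lambda)=\lambda^{\frac{q}{2(p+q)}}. \tag{4.2}$$
Thus $\mathcal R(f(M))=\mathcal R(A)$, and (3.4) holds with $f(M)$ in place of $F$. Proposition 3.3 gives $(\mathrm D_\nu)$.

Furthermore $d_j\asymp\alpha_j^{2p/q}$, so (F1) shows that $S$ maps $\mathcal R(\Sigma^{1/2})$ onto $\mathcal R(F^{p/q})$. Let $0<\mu\le\min\{p/q,\gamma-1\}$. By interpolation and (4.1),
$$S\,\mathcal R(\Sigma^{\mu q/(2p)})=\mathcal R(F^\mu)=F^{-1}\mathcal R(A^{1+\mu})=S\,\mathcal R(A^\mu).$$
By (F1), this is (2.2) with $\kappa=\mu q/2$.

**Step 4: Sufficiency of (2.2).** Apply Lemma A.2 with
$$H_1=A^{2/q},\qquad H_2=\Sigma^{1/p},\qquad a=q/2,\qquad b=p/2.$$
With $f$ as in (4.2), it gives $\mathcal R(A^{1+\nu})=\mathcal R(f(M)^{1+\nu})$ for $0\le\nu\le2\kappa/q$. By (F1), the operator $f(M)^{-1-\nu}A^{1+\nu}$ is bounded, which implies (3.4) for $f(M)$. Proposition 3.3 yields $(\mathrm D_\nu)$ and convergence. Clearly $(\mathrm D_\nu)$ implies $(\mathrm O_\nu)$.

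**Step 5: Equivalence of (2.2) and (2.3).** Assume (2.2) and let $\Pi^\Sigma_mx=0$. Then
$$\|\Pi_j^Ax\|\lesssim j^\kappa\|A^{2\kappa/q}x\|\lesssim j^\kappa\|\Sigma^{\kappa/p}x\|\lesssim(j/m)^\kappa\|x\|.$$
Taking adjoints and exchanging the roles of the two operators gives (2.3).

Conversely, let $\Delta_i^A$ and $\Delta_i^\Sigma$ project onto the eigenvectors with indices in $[2^i,2^{i+1})$. Condition (2.3) gives $\|\Delta_j^\Sigma\Delta_i^A\|\lesssim2^{-\kappa|i-j|}$. Let $0<\kappa'<\kappa$. Summing over diagonals, as in Step 1 of Proposition 3.2, shows that $\sum_{i,j}2^{\kappa'(j-i)}\Delta_j^\Sigma\Delta_i^A$ is bounded. Hence $\mathcal R(A^{2\kappa'/q})\subset\mathcal R(\Sigma^{\kappa'/p})$. The reverse inclusion follows by symmetry, and (F1) gives (2.2) with exponent $\kappa'$. ∎

*Proof of Theorem 2.2.* By (F1) and (F2), condition (2.4) means that $\mathcal R(A^r)=\mathcal R(f(M)^r)$ for $0\le r\le\gamma$. Sufficiency follows from Proposition 3.3, as in Step 4 above.

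Now assume $(\mathrm D_\nu)$. As functions of $t$, $g_t(\lambda)$ is nondecreasing and $g_t(\lambda)/t$ is nonincreasing. Since $R_t=R_{t'}(g_t/g_{t'})(M)$, the function $\Phi$ has the same two properties. So
$$f(\lambda)=1/\Phi(1/\lambda)$$
is quasi-concave.

For $0\ne x^\dagger\in\mathcal X_{\nu,1}$, apply Lemma 3.4 with $\epsilon=\|N^ty\|/(L+2)$. It gives $\epsilon\,\Phi(t)\lesssim\epsilon^{\nu/(1+\nu)}$, and hence $\|N^tA^{1+\nu}\|\lesssim\Phi(t)^{-1-\nu}$. For $0<\lambda\le\frac12$ we deduce
$$\|1_{(0,\lambda]}(M)A^{1+\nu}\|\le4\|N^{1/\lambda}A^{1+\nu}\|\lesssim f(\lambda)^{1+\nu}.$$
By the definition of $f$, we also have
$$\|1_{[\lambda,\infty)}(M)z\|\le2\|(I-N^{1/\lambda})z\|=2\|R_{1/\lambda}^*Az\|\le\frac{2\|Az\|}{f(\lambda)}.$$
Take the supremum over $\lambda$ with $f(\lambda)\le s$ in the first estimate, and over $\lambda$ with $f(\lambda)>s$ in the second. This gives (3.4) and (3.5) for $F=f(M)$, with $\delta\equiv0$. Proposition 3.2(a) and (F1) yield (2.4). ∎

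## 5. The proofs of Theorems 2.3 and 2.4

We return to the original operator $A:X\to Y$.

*Proof of Theorem 2.3.* Let $\mathcal I$ be the interval of angles and $\theta(\varphi)=(\cos\varphi,\sin\varphi)$. Up to a constant factor, $(Ax)(\varphi,s)$ is the integral of $x$ over the line $w\cdot\theta(\varphi)=s$, and $Y=L^2(\mathcal I\times\mathbb R)$. The Fourier slice theorem gives
$$\|\partial_s^mAx\|^2\asymp\int_{\mathcal C}|\eta|^{2m-1}|\hat x(\eta)|^2\,d\eta,\qquad\mathcal C=\{t\theta(\varphi):t\in\mathbb R,\ \varphi\in\mathcal I\}. \tag{5.1}$$
In particular $A$ is injective, since $\hat x$ is analytic.

By Lemma A.3, $\mathcal H:=\mathcal R(\Sigma^{1/2})=H^{3/2}(\Omega)$. Spectral calculus for $A\Sigma^{1/2}$ gives, for $t\ge1$ and $x\in\mathcal H$,
$$\|N^tAx\|\le t^{-1/2}\|x\|_{\mathcal H},\qquad\|R_tAx\|_{\mathcal H}\le\|x\|_{\mathcal H},\qquad\|R_tz\|_{\mathcal H}\le t^{1/2}\|z\|. \tag{5.2}$$
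It also gives $R_tAx\to x$ as $t\to\infty$.

**Step 1: Upper bounds.** We have $|\widehat{x^\dagger}(\eta)|\lesssim(1+|\eta|)^{-3/2}$. Let $x^{(n)}$ be the mollification of $x^\dagger$ at scale $1/n$, with an even mollifier of small support. Then $\|x^{(n)}\|_{\mathcal H}\lesssim n$, and by (5.1),
$$\|A(x^\dagger-x^{(n)})\|^2\lesssim\int_0^\infty t^{-3}\min\{1,t/n\}^4\,dt\lesssim n^{-2}.$$
Taking $n=t^{1/4}$ and using (5.2), we find
$$\|N^ty\|\lesssim t^{-1/4},\qquad\|R_ty\|_{\mathcal H}\lesssim t^{1/4}. \tag{5.3}$$
By (3.8), an index with (3.3) satisfies $\tau\lesssim\epsilon^{-4}$. Hence $\|x_\tau\|\lesssim\tau^{1/4}+\tau^{1/2}\epsilon\lesssim\epsilon^{-1}$. This proves the last assertion of the theorem.

**Step 2: The residual decays no faster than $t^{-1/4}$.** Choose nonzero nonnegative functions $\chi\in C_c^\infty(\mathcal I)$ and $\zeta\in C_c^\infty(-2,-1)$. Set
$$\Xi_n(\varphi,s)=n^{1/2}\chi(\varphi)\,\zeta'''(n(s-r)).$$
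The norm of $\Xi_n$ does not depend on $n$.

The exact data are a constant multiple of $(r^2-s^2)_+^{1/2}$. So $n\langle y,\Xi_n\rangle$ converges to a nonzero multiple of $\int\sqrt{-s}\,\zeta'''(s)\,ds$. This integral is nonzero, because the third derivative of $\sqrt{-s}$ has a fixed sign. Thus $|\langle y,\Xi_n\rangle|\gtrsim n^{-1}$ for large $n$.

Next fix $r<r_1<r_0$ and $\chi_0\in C_c^\infty(\Omega)$ with $\chi_0=1$ on $\{|w|\le r_1\}$. For $x\in\mathcal H$, two integrations by parts in $s$ and (5.1) with $m=2$ give
$$|\langle A(\chi_0x),\Xi_n\rangle|\lesssim n^{-2}\|x\|_{\mathcal H}.$$
For $r_1\le|w|<r_0$, the value $A^*\Xi_n(w)$ is a constant times $\int\Xi_n(\varphi,w\cdot\theta(\varphi))\,d\varphi$. For large $n$, the integrand is supported where $0<w\cdot\theta<r$. There $|\partial_\varphi(w\cdot\theta)|\ge(r_1^2-r^2)^{1/2}$. Three integrations by parts in $\varphi$ give $|A^*\Xi_n(w)|\lesssim n^{-5/2}$.

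Altogether $|\langle Ax,\Xi_n\rangle|\lesssim n^{-2}\|x\|_{\mathcal H}$ for all $x\in\mathcal H$. Since $N^ty=y-AR_ty$, (5.3) yields
$$\|N^ty\|\ge c_1n^{-1}-c_2n^{-2}t^{1/4}$$
with constants $c_1,c_2>0$. Taking $n$ to be a large multiple of $t^{1/4}$, we conclude that
$$\|N^ty\|\gtrsim t^{-1/4}\qquad\text{for }t\ge1. \tag{5.4}$$

**Step 3: The noise amplification is nearly $t^{1/2}$.** Suppose that $\Phi(t)\lesssim t^\gamma$ on $[1,\infty)$ for some $0<\gamma<\frac12$. Since $R_{2t}-R_t=R_tN^t$, every $x\in\mathcal H$ satisfies
$$x=R_tAx+\sum_{i\ge0}R_{2^it}N^{2^it}Ax.$$
By (5.2),
$$\|x\|\lesssim t^\gamma\|Ax\|+t^{\gamma-1/2}\|x\|_{\mathcal H}. \tag{5.5}$$

This Hölder stability estimate is contradicted by invisible oscillations, a standard device (cf. [25]). Choose a unit vector $\theta_0\notin\overline{\mathcal C}$ and let $x(w)=\chi_0(w)\cos(n\,w\cdot\theta_0)$. For large $n$ we have $\|x\|\asymp1$ and $\|x\|_{\mathcal H}\lesssim n^{3/2}$. By (5.1), $\|Ax\|$ decays faster than every power of $n$. With $t=n^{4/(1-2\gamma)}$, the right side of (5.5) tends to zero, which is impossible.

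**Step 4: Conclusion.** Choose $0<\gamma<\frac12$ with $4\gamma-1>\beta$. By Step 3, there are $t_i\to\infty$ with $\Phi(t_i)\ge t_i^\gamma$. By (5.4), Lemma 3.4 applies with $\epsilon=c\,t_i^{-1/4}$ for a small constant $c$. It gives $\epsilon_i\asymp t_i^{-1/4}$ with
$$e(\epsilon_i,x^\dagger)\gtrsim t_i^{\gamma-1/4}\asymp\epsilon_i^{1-4\gamma}.$$
For large $i$ this exceeds $2\epsilon_i^{-\beta}$. Section 3.1 transfers the bound to the network. ∎

*Proof of Theorem 2.4.* The idea is to add a fine detail to the solution. The detail keeps the residual large but barely affects the first iterates. During those iterations the path cannot distinguish noise from signal.

Let $Z$ be the set where $e(\epsilon,\cdot)\to0$, and suppose that $Z$ is not meagre. By the Banach category theorem [19], there is a ball $B(x_*,10\delta)$ in each nonempty open subset of which $Z$ is nonmeagre. The sets
$$Z_m=\{x:\ e(\epsilon,x)\le\delta\text{ for all }\epsilon\le1/m\}$$
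cover $Z$. So some $Z_m$ is dense in a ball $B(\bar x,r)\subset B(x_*,\delta)$.

Since $A$ is not compact, there are $0<\eta\le1/(2m)$ and a weakly null sequence $(h_n)$ with $\|h_n\|<r$ and $\|Ah_n\|=\eta$.

Since $A$ is not bounded below, there is a vector $z$ with $\|z\|=5\delta$ and $\|Az\|<\eta/(2L)$. The set $Z$ is dense near $\bar x+z$, so we can choose $\tilde x\in Z$ with
$$\|\tilde x-\bar x\|>4\delta,\qquad\|A(\tilde x-\bar x)\|<\eta/(2L). \tag{5.6}$$

Pick $\epsilon_1\le\eta/L$ with $e(\epsilon_1,\tilde x)<\delta$. Let $\tau$ be the stopping index for the data $\tilde y=A\tilde x$ and the noise bound $\epsilon_1$. Then $\|x_\tau(\tilde y)-\tilde x\|<\delta$. The residual norms $b_j=\|Ax_j(\tilde y)-\tilde y\|$ satisfy $b_\tau\le\eta$ and $b_\tau<b_j$ for $j<\tau$. Choose $b\le\sqrt3\,\eta$ with $b_\tau<b<b_j$ for all $j<\tau$, and set
$$\epsilon=\sqrt{b^2+\eta^2}\,/L.$$
Then $\eta/L<\epsilon\le1/m$.

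The data $y_n=\tilde y+Ah_n$ converge weakly to $\tilde y$. Hence $x_j(y_n)\to x_j(\tilde y)$ in norm for each $j$, and
$$\|Ax_j(y_n)-y_n\|^2\to b_j^2+\eta^2.$$
For large $n$, the stopping index for $(y_n,\epsilon)$ is therefore $\tau$, and $\|x_\tau(y_n)-\tilde x\|<\delta$.

Fix such an $n$. Choose $x\in Z_m\cap B(\bar x,r)$ with $\|A(\bar x+h_n-x)\|<\eta/(2L)$. By (5.6), $\|y_n-Ax\|<\epsilon$. The definition of $Z_m$ then gives $\|x_\tau(y_n)-x\|\le\delta$. It follows that $\|\tilde x-\bar x\|<3\delta$, contradicting (5.6). ∎

**Remark 5.1.** Let $G$ be a continuous generator whose Jacobian $\mathcal J(C)$ is compact and depends norm continuously on $C$. By induction on $\tau$, gradient descent from a fixed initial point defines a compact training path. Prescribed step sizes and momentum terms are allowed. This covers two classes of networks.

The first consists of finite compositions of layers
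$$(h_j)_j\mapsto\Big(\phi\Big(\sum_j u_{ij}*h_j+b_i\Big)\Big)_i,$$
with activations $\phi\in C^1(\mathbb R)$, scalar biases, and filters and inputs in $L^2(\mathbb T^d)$. Any of these parameters may be trained. The hypothesis holds because convolution is a bounded bilinear map $L^2\times L^2\to C(\mathbb T^d)$, compact in each argument by the Arzelà–Ascoli theorem.

The second is the ReLU generator (1.2) with a real-analytic filter, such as a periodized Gaussian, for every $k$ and $\omega>0$. White noise is almost surely not in $L^2$. So almost surely, for all $h\in L^2$, the analytic function $u*(c_{0,l}+h)$ is not identically zero, and its zero set has measure zero. Dominated convergence then makes $\mathcal J$ continuous in the Hilbert–Schmidt norm.

The linear iteration (3.1) is also a compact training path, since $\Sigma$ is compact.

## 6. Concluding remarks

For wide two-layer convolutional generators and polynomial spectra, order-optimal early stopping is possible exactly under the weak alignment condition (2.2). Whenever it is possible, the discrepancy principle achieves it. When (2.2) fails, order optimality can be restored only by changing the generator or the iteration. Apart from Lemma 3.1, the proofs of Theorems 2.1 and 2.2 use no special structure of $\Sigma$. They apply to any Landweber iteration with a positive injective preconditioner of norm at most $\frac12$.

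Several questions remain. Theorems 2.1–2.3 concern the wide limit and do not address how small the width may be. All results are for injective operators and worst-case noise, and random noise may be more forgiving. We also do not know whether $(\mathrm O_\nu)$ and $(\mathrm D_\nu)$ are equivalent without polynomial decay.

## Appendix A. Technical lemmas

**Lemma A.1.** *Let $M$ be injective with $0\le M\le\frac12I$, and let $N=I-M$. For every $z\in X$ and $m\in\mathbb N$, there is a subspace $W$ with $\dim W\le m$ such that $\operatorname{dist}(N^tz,W)\le m^{-1/2}\|z\|$ for all $t\ge0$.*

*Proof.* The function $t\mapsto\|N^tz\|^2$ is continuous and decreases to zero. Choose $0=t_0\le\dots\le t_{m-1}$ with $\|N^{t_i}z\|^2=(1-i/m)\|z\|^2$, and let $W$ be the span of the vectors $N^{t_i}z$. For $s\le t$, the spectral theorem gives
$$\|N^sz-N^tz\|^2\le\|N^sz\|^2-\|N^tz\|^2.$$
Apply this with the largest $t_i\le t$ in place of $s$. ∎

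**Lemma A.2.** *Let $H_1,H_2$ be bounded positive injective operators with $\mathcal R(H_1^\kappa)=\mathcal R(H_2^\kappa)$ for some $\kappa>0$. For $a,b>0$, put*
$$B=H_1^aH_2^b,\qquad M_1=(BB^*)^{\frac1{2(a+b)}},\qquad M_2=(B^*B)^{\frac1{2(a+b)}}.$$
*Then $\mathcal R(M_1^r)=\mathcal R(H_1^r)$ for $0\le r\le a+\kappa$, and $\mathcal R(M_2^r)=\mathcal R(H_2^r)$ for $0\le r\le b+\kappa$.*

*Proof.* Fix $0<\mu<\min\{\kappa,b\}$ and consider
$$Z_1=X,\quad Z_2=\mathcal R(H_1^a),\quad Z_3=\mathcal R(H_1^{a+\mu})=H_1^a\mathcal R(H_2^\mu),\quad Z_4=\mathcal R(B)=\mathcal R(M_1^{a+b}).$$
By (F2), $Z_2=(Z_1,Z_3)_{a/(a+\mu),2}$ and $Z_3=(Z_2,Z_4)_{\mu/b,2}$. Wolff's theorem (F4) gives
$$Z_2=(Z_1,Z_4)_{a/(a+b),2}=\mathcal R(M_1^a).$$
This proves the first assertion for $r\le a$. Interpolation between $Z_2$ and $Z_4$ gives $\mathcal R(M_1^{a+s})=H_1^a\mathcal R(H_2^s)$ for $0\le s\le b$. This extends the assertion to $r\le a+\min\{b,\kappa\}$. By symmetry, both assertions hold for all admissible $r\le a+b$.

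For larger $r$ we use induction on $\lceil r/(a+b)\rceil$, for both assertions at once. If $a+b<r\le a+\kappa$, the polar decomposition of $B$ and the induction hypothesis give
$$\mathcal R(M_1^r)=B\,\mathcal R(M_2^{r-a-b})=H_1^a\,\mathcal R(H_2^{r-a})=\mathcal R(H_1^r).$$
The argument for $M_2$ is symmetric. ∎

The last lemma reflects the familiar fact that the cusp of a ReLU kernel determines its spectrum [2].

**Lemma A.3.** *Let $d=2$ and $u\in C^\infty$. Then $\hat\Gamma(\eta)\asymp(1+|\eta|)^{-3}$ on $\mathbb Z^2$. Consequently $\mathcal R(\Sigma^{1/2})$ is the space $H^{3/2}(\Omega)$ of restrictions of functions in $H^{3/2}(\mathbb T^2)$.*

*Proof.* We have $\varrho(w)=\sum_\eta|\hat u(\eta)|^2\cos(2\pi\eta\cdot w)$, with all weights positive. So $|\varrho|<1$ away from the origin, and $\Gamma$ is smooth there.

Near the origin, $2(1-\varrho(w))=w^\top Qw+O(|w|^4)$ with a positive definite matrix $Q$. Also $\varrho\arccos\varrho=\sqrt{2(1-\varrho)}\,h(1-\varrho)$, where $h$ is analytic near zero and $h(0)=1$. By (2.1),
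$$\Gamma(w)=\tfrac12\varrho(w)-\tfrac1{2\pi}\sqrt{w^\top Qw}+\Gamma_1(w),\qquad|\partial^\alpha\Gamma_1(w)|\lesssim|w|^{3-|\alpha|}.$$
The fourth derivatives of $\Gamma_1$ are integrable. In the plane, the Fourier transform of $|w|$ equals a negative multiple of $|\eta|^{-3}$ away from the origin. Hence
$$\hat\Gamma(\eta)=c\,(\eta^\top Q^{-1}\eta)^{-3/2}+O(|\eta|^{-4})\qquad\text{with }c>0.$$
Together with $\hat\Gamma\ge\frac14|\hat u|^2>0$, this proves the first claim. The second follows from (F1), because $\Sigma$ is the compression to $L^2(\Omega)$ of convolution with $\Gamma$. ∎
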